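# Optimal Convergence Time of Weighted Time Averages in Stochastic Optimization with Non-convex Decision Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-average stochastic optimization, one decision per slot is taken from an i.i.d. random, possibly non-convex, set, and an average of the decisions should solve a convex program. With uniform averages, the drift-plus-penalty algorithm is known to converge in $O(1/\epsilon)$ slots for a locally-polyhedral dual function and in $O(1/\epsilon^{1.5})$ slots for a locally quadratic one. This paper optimizes the algorithm and the averaging weights together. The weights form a fixed non-negative window that must be accurate at every position after a transient.

For bounded Lipschitz problems with a Slater point, a modified algorithm converges in $O(N\Lambda^2)$ slots, transient included. Here $N=N(\epsilon)$ is determined by the perturbation function of the problem, and $\Lambda=\log(e+1/(\epsilon^2N))$. The two times above become $O(\log^3(1/\epsilon))$ and $O(\epsilon^{-1}\log^2(1/\epsilon))$. Under non-degenerate noise, every algorithm and window needs $\Omega(N)$ slots. If also the objective and constraints are piecewise linear, the solution is unique and strictly complementary, and the noise affects the binding directions, then $N\Lambda^2$ is optimal up to a constant factor among all causal algorithms and windows.

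## I. Introduction

A scheduler with on/off decisions and random channels can rarely use its ideal operating point in any one slot. It reaches that point only on average. Stochastic network optimization [2] provides algorithms that do so without channel statistics. Their *convergence time* is the number of slots needed before the average is accurate.

The model is that of Supittayapornpong and Neely [1]. States $\omega(0),\omega(1),\ldots$ are i.i.d. on a finite or countable set $\Omega$, with probabilities $\pi_\omega>0$. On slot $t$, the controller sees $\omega(t)$ and picks $x(t)$ from a non-empty compact set $\mathcal X_{\omega(t)}\subset\mathbb R^I$. Averages of the decisions should solve

$$
\begin{aligned}
\text{Minimize}\quad & f(x)\\
\text{Subject to}\quad & g_j(x)\le 0,\quad j\in\{1,\ldots,J\},\\
& x\in\overline{\mathcal X}\triangleq\sum_{\omega}\pi_\omega\operatorname{conv}\mathcal X_\omega .
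\end{aligned}\tag{1}
$$

Let $f^*$ be the optimal cost.

The drift-plus-penalty algorithm has convergence time $O(1/\epsilon^2)$ in general. Building on [3], the work [1] starts a uniform average after a transient. It obtains $O(1/\epsilon)$ or $O(1/\epsilon^{1.5})$ when the dual function falls off from its maximizer with order $\gamma=1$ or $\gamma=2$. For online linear programs, the regret bound of [4] corresponds to time $\tilde O(\epsilon^{-2+1/\gamma})$. With a known horizon and more structure, logarithmic or constant regret is possible [5], [6]. None of these times is below order $1/\epsilon$. Lower bounds of order $1/\epsilon$ and $\log(1/\epsilon)/\epsilon$ are known for uniform averages started at slot zero [7], [8].

The gain in [1] comes from a choice of weights: zero during the transient and constant afterwards. This paper asks what the best weights and the best algorithm can achieve together. As in [1], the average may start at any slot of the steady state. Theorem 1 gives an upper bound for every instance satisfying Assumption 1, and a matching lower bound under Assumptions 2 and 3. Some cases of the upper bound are:

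| Dual growth | Earlier bound, uniform weights | This paper |
|---|---|---|
| $\gamma=1$ | $O(1/\epsilon)$ [1] | $O(\log^3(1/\epsilon))$ |
| $\gamma=2$ | $O(\epsilon^{-1.5})$ [1] | $O(\epsilon^{-1}\log^2(1/\epsilon))$ |
| $\gamma>1$ | $\tilde O(\epsilon^{-2+1/\gamma})$ [4] | $O(\epsilon^{-2+2/\gamma}\log^2(1/\epsilon))$ |

The new bounds concern weighted averages, not unweighted sample-path totals or physical backlogs. With a random starting delay, they also hold for the expected decision on every single slot (Corollary 1).

Several ingredients are borrowed. High-order error feedback followed by smooth averaging comes from sigma-delta quantization [9], [10]; sparse filters based on Chebyshev polynomials appear in [11]. Those works have a fixed alphabet and a given target. Here the alphabet is random, the target is unknown, and corrections have a cost. Non-uniform averages are used for primal recovery in [12] and for quasiperiodic orbits in [13]. The Lyapunov function is of the type used in [14]. Centering a queue at a learned multiplier follows [3], [15], and geometric improvement over frames appears in [16].

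Section II states the main result and the algorithm. Section III bounds the drift, and Section IV treats the transient and the steady state. Section V proves the lower bounds. Section VI gives examples.

## II. Weighted Time-Average Optimization

The following assumption holds throughout.

**Assumption 1.** All sets $\mathcal X_\omega$ lie in a compact convex set $\mathcal Y$, on which $f$ and the $g_j$ are convex and Lipschitz. Some $\hat x$ in the interior of $\overline{\mathcal X}$ has $g_j(\hat x)<0$ for all $j$.

Norms are Euclidean, and coordinates are scaled so that $\mathcal Y$ has diameter at most $1$. The letters $C,c$ denote positive constants that depend only on the instance and may change between lines. Assume $\epsilon\le 1/e$.

### A. Windows and the auxiliary formulation

A *window* of length $T$ is a deterministic probability vector $w=(w_0,\ldots,w_{T-1})$, extended by zeros. For any sequence $x(t)$, write

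$$\bar x_w(\tau)\triangleq\sum_k w_k\,x(\tau+k).$$

The accuracy requirement at position $\tau$ is

$$\mathbb E f(\bar x_w(\tau))\le f^*+\epsilon,\qquad \mathbb E\,[g_j(\bar x_w(\tau))]_+\le\epsilon\quad\text{for all }j. \tag{2}$$

The positive part is inside the expectation, which is stricter than in [1]. If (2) holds for all $\tau\ge T_0$, the convergence time is $T_0+T$.

An algorithm is *causal* if its decisions on slot $t$ depend only on $\omega(0),\ldots,\omega(t)$ and an independent random seed. Let $T^*(\epsilon)$ be the least convergence time over all causal algorithms and windows. Both may depend on $\epsilon$ and on the instance, including $\pi$.

Define $\mathcal G\triangleq\{y\in\mathcal Y: g_j(y)\le0\text{ for all }j\}$. In the *auxiliary formulation*, adapted from [1], the algorithm also picks $y(t)\in\mathcal G$. With $h(t)\triangleq x(t)-y(t)$, it must satisfy

$$\mathbb E\,\overline{f(y)}_w(\tau)\le f^*+\epsilon,\qquad \mathbb E\|\bar h_w(\tau)\|\le\epsilon. \tag{3}$$

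Let $T^*_{\rm aux}(\epsilon)$ be the corresponding least time. By convexity and Lipschitz continuity, (3) implies (2) with $C\epsilon$ in place of $\epsilon$.

### B. Dual and perturbation functions

Define

$$d_\omega(z)\triangleq\min_{x\in\mathcal X_\omega,\;y\in\mathcal G}\,[f(y)+z^\top(x-y)],\qquad d(z)\triangleq\sum_\omega\pi_\omega d_\omega(z),$$

$$p(b)\triangleq\inf\{f(y): x\in\overline{\mathcal X},\ y\in\mathcal G,\ x-y=b\}.$$

Each $d_\omega$ is concave and 1-Lipschitz. The function $p$ is convex, $p(0)=f^*$, and $d(z)=\inf_b[p(b)+z^\top b]$. By Assumption 1, $p$ is bounded on a ball $\|b\|\le2b_0$ with $0<b_0\le1$.

Fix a Lagrange multiplier $z^*\in-\partial p(0)$, which need not be unique. Put $q(b)\triangleq p(b)-f^*+z^{*\top}b\ge0$. Then $d(z^*)=f^*$ and

$$d(z^*+\theta)-f^*=\inf_b\,[q(b)+\theta^\top b]\le 0. \tag{4}$$

The infimum is attained at $b$ when $-\theta\in\partial q(b)$. On the ball $\|b\|\le b_0$, subgradients of $q$ exist and have norm at most some $D\ge1$.

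Let $N=N(\epsilon)$ be the smallest number with $N\ge\log(1/\epsilon)$ and

$$q(b)\le\epsilon\,e^{N\|b\|^2}\qquad\text{whenever }\|b\|\le b_0. \tag{5}$$

Set $\Lambda=\Lambda(\epsilon)\triangleq\log\big(e+1/(\epsilon^2N)\big)$.

**Lemma 1.** Always $N(\epsilon)=O(\epsilon^{-2})$, and $N(\epsilon/C)=O(N(\epsilon))$ for fixed $C\ge1$. Suppose $f^*-d(z)\ge c\|z-z^*\|^\gamma$ near $z^*$. Then $N=O(\log(1/\epsilon))$ if $\gamma=1$, and $N=O(\epsilon^{-2+2/\gamma})$ if $\gamma>1$.

*Proof:* See the Appendix. ∎

For the same $\mathcal Y$, maximizing the dual function of [1] over the multipliers of the $g_j$ gives $d$. So the locally-polyhedral and locally-non-polyhedral assumptions of [1] imply the growth condition with $\gamma=1$ and $\gamma=2$, respectively.

### C. Main result

Two further assumptions are used only for lower bounds.

**Assumption 2 (non-degenerate noise).**

(a) Some $d_\omega$ is not maximized at $z^*$.

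(b) For every unit vector $v$, some $\omega$ has a non-zero directional derivative $d_\omega'(z^*;v)$.

Part (b) is automatic when $\gamma=1$. If all $d_\omega$ are differentiable at $z^*$, the assumption says that their gradients have a non-singular covariance matrix.

**Assumption 3.** The functions $f,g_j$ are piecewise linear, $\mathcal Y$ is a polytope, and (1) has a unique solution $x^*$. The multiplier $z^*$ lies in the relative interior of

$$\mathcal Z\triangleq\{z: x^*\text{ minimizes } f(y)-z^\top y\text{ over }\mathcal G\}.$$

Finally, $d_\omega(z)>d_\omega(z^*)$ for some $\omega$ and some $z\in\mathcal Z$.

The relative interior condition is strict complementarity. The sets $\mathcal X_\omega$ need not be polyhedral, so $d$ may be curved.

**Theorem 1.** As $\epsilon\to0$:

1. Under Assumption 1, both $T^*(\epsilon)$ and $T^*_{\rm aux}(\epsilon)$ are $O(N\Lambda^2)$.
2. Under Assumptions 1 and 2, $T^*_{\rm aux}(\epsilon)=\Theta(N\Lambda^2)$ and $T^*(\epsilon)=\Omega(N)$.
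3. Under Assumptions 1–3, $T^*(\epsilon)=\Theta(N\Lambda^2)$.

The upper bounds follow from Theorem 2 and the lower bounds from Theorem 3. Both proofs use Markov's inequality [17]: a real polynomial $P$ of degree $k$ on an interval of length $l$ satisfies $\max|P'|\le(2k^2/l)\max|P|$.

### D. Algorithm

The parameters are $V\ge e$ and a positive integer $n$. Set

$$\ell\triangleq\max\{2,\lceil\log(V/\sqrt n)\rceil\},\qquad m\triangleq4n\ell^2.$$

**Lemma 2.** There are reals $a_0,\ldots,a_m$, at most $\ell$ of them non-zero, with $\sum_k|a_k|\le1/n$ and

$$\sum_{k=0}^m a_kP(k)=P(0)-P(-1)\qquad\text{for all polynomials }P\text{ with }\deg P<\ell. \tag{6}$$

*Proof:* Let $A$ and $A'$ be the maxima of $|P|$ on $\{0,\ldots,m\}$ and on $[-1,m]$. Markov's inequality gives $|P'|\le A'/(2n)$ on $[-1,m]$. Hence $A'\le A+A'/2$, and so $|P(0)-P(-1)|\le A/n$. The Hahn–Banach theorem gives coefficients satisfying (6) with $\sum|a_k|\le1/n$. Minimizing $\sum|a_k|$ subject to (6) is a linear program with $\ell$ equations, so it has a solution with at most $\ell$ non-zero entries. ∎

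**Algorithm 1.** Divide time into $\ell$ frames of $n$ slots, followed by one infinite frame. Start with $\hat z=0$. At the start of each frame, reset the virtual queue $Z\in\mathbb R^I$ and its stored past values to zero. On slot $t$:

1. Set the price $z(t)=\hat z+V^{-1}Z(t)\exp(\|Z(t)\|^2/n)$.
2. Choose $x(t)\in\mathcal X_{\omega(t)}$ to minimize $z(t)^\top x$, and $y(t)\in\mathcal G$ to minimize $f(y)-z(t)^\top y$.
3. Let $Z(t+1)$ be the projection of $Z(t)+h(t)-\sum_ka_kZ(t-k)$ onto the ball $\|Z\|\le\sqrt{n\log V}$.

After each finite frame, replace $\hat z$ by that frame's mean price, projected onto the ball $\|z\|\le\sqrt n/4$.

Each slot uses one linear minimization over the non-convex set. The algorithm stores $m+1$ queue vectors and never uses $\pi$.

## III. Behavior of the Algorithm

Put $\kappa=500$ and $C_0=\max\{3\kappa^2/b_0^2,\,16\|z^*\|^2\}$. Sections III and IV assume $n\ge C_0\log V$. Define

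$$\Xi\triangleq\max_{\|b\|\le b_0}\big[Vq(b)-e^{n\|b\|^2/\kappa^2}\big]_+ .$$

By (5), $\Xi=0$ whenever $n\ge C_0N(1/V)$.

In this section, fix one frame, number its slots from zero, and condition on the earlier history. Let $u(t)$ be the vector removed by the projection in step 3, so that

$$h(t)=Z(t+1)-Z(t)+\sum_k a_kZ(t-k)+u(t). \tag{7}$$

Define

$$r(t)\triangleq f(y(t))+z^{*\top}h(t)-d_{\omega(t)}(z^*)\ge0 \tag{8}$$

and $R(t)\triangleq V(r(t)+\|u(t)\|)$. The normalized queue, center and price are

$$U(t)\triangleq\frac{Z(t)}{\sqrt n},\qquad \delta\triangleq\frac{V(\hat z-z^*)}{\sqrt n},\qquad \theta(t)\triangleq\frac{V(z(t)-z^*)}{\sqrt n}.$$

They satisfy $\|U(t)\|^2\le\log V$, $\|\delta\|\le V/2$ and $\theta(t)=\delta+U(t)e^{\|U(t)\|^2}$.

### A. One-slot drift

Define

$$L(U)\triangleq\tfrac12e^{\|U\|^2}+\delta^\top U,\qquad G(U)\triangleq\|U\|^2e^{\|U\|^2},\qquad \Gamma(\alpha)\triangleq\|\alpha\|\sqrt{\log(e+\|\alpha\|)}.$$

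Write $L(t)$ and $G(t)$ for the values at $U(t)$. The Lyapunov function $L$ is convex, with gradient $\theta(t)$ at $U(t)$. Differentiation shows that $\Gamma$ is an increasing convex function of $\|\alpha\|$.

**Lemma 3.** For all vectors $\alpha,U$,

$$\|\alpha\|\|U\|\le\Gamma(\alpha)+G(U), \tag{9}$$

$$-2\Gamma(\delta)\le L(U)\le1+2G(U)+\Gamma(\delta), \tag{10}$$

$$G(t)\le2\Gamma(\theta(t))+2\Gamma(\delta). \tag{11}$$

*Proof:* Let $s=\|U\|$. Inequality (9) is immediate if $s^2\le\log(e+\|\alpha\|)$. Otherwise $s\ge1$ and $\|\alpha\|\le e^{s^2}$, which also gives (9).

The upper bound in (10) follows from (9) and $e^{s^2}\le1+G(U)$. The lower bound is immediate if $s^2\le4\log(e+\|\delta\|)$. Otherwise $s\ge2$, and $\|\delta\|s\le se^{s^2/4}\le e^{s^2}/2$.

Checking $s\le1$ and $s>1$ separately gives $G(U)\le\Gamma(Ue^{s^2})$. Thus $G(t)\le\Gamma(\theta(t)-\delta)$. Convexity and $\Gamma(2\alpha)\le4\Gamma(\alpha)$ give (11). ∎

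Let $\mathbb E_t$ denote expectation given the states before slot $t$.

**Lemma 4.** On every slot of the frame,

$$\mathbb E_t\big[R(t)+n(L(t+1)-L(t))\big]\le\Xi+7-(\kappa-2)\Gamma(\theta(t))+10G(t)+\sum_kn|a_k|G(t-k).$$

Here $L(t+1)$ is evaluated before any reset.

*Proof:* Write $\theta=\theta(t)$. Step 2 attains $d_{\omega(t)}(z(t))$. Hence (4) gives, for every $b$,

$$\mathbb E_t[Vr(t)+\sqrt n\,\theta^\top h(t)]=V[d(z(t))-f^*]\le Vq(b)+\sqrt n\,\theta^\top b.$$

Choose $b=-\kappa\sqrt{\log(e+\|\theta\|)/n}\;\theta/\|\theta\|$, or $b=0$ if $\theta=0$. Since $\|\theta\|\le2V\sqrt{\log V}$, we have $\log(e+\|\theta\|)\le3\log V$, so $\|b\|\le b_0$. Then $Vq(b)\le\Xi+e+\|\theta\|$, and

$$\mathbb E_t[Vr(t)+\sqrt n\,\theta^\top h(t)]\le\Xi+3-(\kappa-1)\Gamma(\theta). \tag{12}$$

Let $U'=U(t)+h(t)/\sqrt n-\sum_ka_kU(t-k)$ be the queue before projection. Then $\|U'-U(t)\|\le2/\sqrt n$. On the segment between these two points, the squared norm is at most $\|U(t)\|^2+1/4$. The Hessian $(\mathrm{Id}+2UU^\top)e^{\|U\|^2}$ of $L$ therefore has norm at most $2+5G(t)$ there. Taylor's theorem and (9) give

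$$n[L(U')-L(t)]\le\sqrt n\,\theta^\top h(t)+\Gamma(\theta)+\sum_kn|a_k|G(t-k)+4+10G(t). \tag{13}$$

If $u(t)\ne0$, then $U(t+1)$ has norm $\sqrt{\log V}$ and the same direction as $u(t)$. Convexity of $L$ gives

$$n[L(U')-L(t+1)]\ge\sqrt n\,(V\sqrt{\log V}-V/2)\|u(t)\|\ge V\|u(t)\|. \tag{14}$$

This also holds when $u(t)=0$. Combining (12)–(14) proves the lemma. ∎

### B. Multi-slot bound

For $\rho\in\{1,1-1/m\}$ and a slot $t_1$ of the frame, write $\langle X\rangle\triangleq\sum_{t=0}^{t_1}\rho^{t_1-t}\,\mathbb EX(t)$.

**Lemma 5.**

$$\langle R+G+370\,\Gamma(\theta)\rangle\le37\max\{n,\langle1\rangle\}\,(1+\Xi+\Gamma(\delta)).$$

*Proof:* Summation by parts gives

$$\sum_{t=0}^{t_1}\rho^{t_1-t}[L(t+1)-L(t)]=L(t_1+1)-\rho^{t_1}L(0)-(1-\rho)\sum_{t=1}^{t_1}\rho^{t_1-t}L(t).$$

Since $L(0)=1/2$ and $n(1-\rho)\le1$, bound (10) shows that $n$ times the expectation of this sum is at least

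$$-n(1+2\Gamma(\delta))-\langle1+2G+\Gamma(\delta)\rangle.$$

The delayed terms in Lemma 4 contribute at most $4\langle G\rangle$, because $\rho^{-m}\le4$ and $G(t)=0$ for $t<0$. Summing Lemma 4 therefore yields

$$\langle R\rangle+(\kappa-2)\langle\Gamma(\theta)\rangle\le(\Xi+8+\Gamma(\delta))\langle1\rangle+16\langle G\rangle+n(1+2\Gamma(\delta)).$$

Add $\langle G\rangle$ to both sides and bound $17\langle G\rangle$ by (11). The claim follows because $\kappa-36\ge370$. ∎

## IV. Transient and Steady State

### A. Transient time

**Lemma 6.** On any interval of $T'\ge m$ slots in the infinite frame,

$$\sum_t\mathbb E[R(t)+G(t)]\le CT'(1+\Xi),$$

where $C$ depends only on $\|z^*\|$.

*Proof:* Apply Lemma 5 to a finite frame with $\rho=1$ and $t_1=n-1$. Projecting the mean price does not increase its distance to $z^*$. By convexity of $\Gamma$, the next frame's normalized center $\delta'$ satisfies

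$$\mathbb E\Gamma(\delta')\le\tfrac1{10}\big(1+\Xi+\mathbb E\Gamma(\delta)\big).$$

Initially $\|\delta\|\le\|z^*\|e^\ell$, so $\Gamma(\delta)\le(1+\|z^*\|)^2e^{2\ell}$. Since $e^2<10$, after $\ell$ frames we have $\mathbb E\Gamma(\delta)\le1+\Xi+(1+\|z^*\|)^2$.

Now apply Lemma 5 to the infinite frame with $\rho=1-1/m$. Then $\langle1\rangle\le m$, and each of the last $m$ weights is at least $1/4$. This proves the claim for $T'=m$. Covering a longer interval by such blocks proves the rest. ∎

The transient thus lasts $n\ell$ slots, and its end is known in advance.

### B. Convergence time in the steady state

Let $\mathrm{box}_H$ be the uniform window of length $H$. For $H=64n\ell$ and any integer $T_1\ge m$, use the convolution

$$w=\mathrm{box}_{T_1}*\underbrace{\mathrm{box}_H*\cdots*\mathrm{box}_H}_{\ell\text{ factors}}. \tag{15}$$

This is a uniform window with smoothed edges. Its length is $T=T_1+\ell(H-1)<T_1+16m$.

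**Theorem 2.** Let $V\ge e$ and $n\ge C_0\log V$. At every $\tau\ge n\ell$, Algorithm 1 with window (15) satisfies (3) with $C(1+\Xi)/V$ in place of $\epsilon$. The constant $C$ depends only on $\|z^*\|$.

*Proof:* Since $w_k\le1/T_1$ and $T\le17T_1$, Lemma 6 gives

$$\mathbb E\bar r_w(\tau)+\mathbb E\|\bar u_w(\tau)\|\le C(1+\Xi)/V. \tag{16}$$

By (7),

$$\bar h_w(\tau)-\bar u_w(\tau)=\sum_{j=-m}^{T}\eta_jZ(\tau+j),\qquad \eta_j\triangleq w_{j-1}-w_j+\sum_ka_kw_{j+k}.$$

Values of $Z$ from before the infinite frame are zero here, because of the reset.

Let $\Delta$ be the forward difference. The absolute entries of $\Delta\,\mathrm{box}_H$ sum to $2/H$, so $\max|\Delta^\ell w|\le(2/H)^\ell/T_1$. Fix $j$, and let $P$, of degree below $\ell$, interpolate $k\mapsto w_{j+k}$ at $k=-1,\ldots,\ell-2$. The remainder in Newton's forward formula satisfies

$$|w_{j+k}-P(k)|\le\binom{k+1}{\ell}\max|\Delta^\ell w|.$$

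By (6), $\eta_j=\sum_ka_k[w_{j+k}-P(k)]$. Since $\ell H=16m$,

$$|\eta_j|\le\frac1{nT_1}\left(\frac{2e(m+1)}{\ell H}\right)^{\ell}\le\frac{e^{-\ell}}{nT_1}.$$

There are at most $18T_1$ indices $j$, and $\|Z(t)\|\le\sqrt n\,(1+G(t))$. Lemma 6 gives

$$\mathbb E\|\bar h_w(\tau)-\bar u_w(\tau)\|\le C(1+\Xi)e^{-\ell}/\sqrt n\le C(1+\Xi)/V.$$

With (16), this bounds $\mathbb E\|\bar h_w(\tau)\|$. Finally, (8) gives

$$\mathbb E\,\overline{f(y)}_w(\tau)-f^*=\mathbb E\bar r_w(\tau)-z^{*\top}\mathbb E\bar h_w(\tau), \tag{17}$$

which bounds the cost. ∎

To obtain Theorem 1(1), take $V=C/\epsilon$ with $C$ large, $n=\lceil C_0N(1/V)\rceil$ and $T_1=m$. Then $\Xi=0$, and the convergence time is at most $69n\ell^2$. Lemma 1 gives $n=O(N(\epsilon))$. Since $n\ge N(\epsilon)$, also $\ell=O(\Lambda)$.

Knowledge of $N$ can be traded for a weaker bound. Given a large budget of $B$ slots and a fixed $k\ge1$, take $V=B^k$ and $n=\lfloor B/(69(2+\log V)^2)\rfloor$. Only vectors with $\|b\|^2\le2\kappa^2\log V/n$ then contribute to $\Xi$. By the bounds on $q$ in the Appendix, this single setting has error $O(B^{-k})$ when $\gamma=1$ and $O(B^{-1}\log^3B)$ when $\gamma=2$.

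**Corollary 1.** Under Assumption 1, a causal algorithm achieves $f(\mathbb Ex(t))\le f^*+\epsilon$ and $g_j(\mathbb Ex(t))\le\epsilon$ for all $j$, on every slot after the first $O(N\Lambda^2)$.

*Proof:* Draw $k$ with probability $w_k$, act arbitrarily for $T-1-k$ slots, and then start Algorithm 1. For $t\ge n\ell+T-1$, the vector $\mathbb Ex(t)$ equals the mean of $\bar x_w(t-T+1)$ under the undelayed algorithm. Apply Jensen's inequality to (2). ∎

## V. Lower Bounds

For $s>0$ and a unit vector $v$, define the i.i.d. variables

$$\xi(t)\triangleq\frac{d_{\omega(t)}(z^*+sv)-d_{\omega(t)}(z^*)}{s}\in[-1,1],$$

and let $\xi$ denote one of them. A stretch of slots on which their average is positive forces a cost or a constraint violation. The proof finds a direction in which such stretches are likely enough. It then shows that an accurate causal algorithm must overcome them within about $T/\Lambda^2$ slots.

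### A. A hard direction

**Lemma 7.** Under Assumption 2, there is $\sigma\in(0,1)$ with the following property. For each $K\ge1$ there is $c_K>0$ such that, for all small $\epsilon$, some unit $v$, $s\in(0,1]$ and $\beta\in[N^{-1/2},1]$ satisfy

$$\mathbb E[\xi]_+\ge\sigma,\qquad \mathbb E\xi\ge-\beta,\qquad A\triangleq\log(s\beta/\epsilon)\ge\max\{K,\,c_KN\beta^2\}.$$

If Assumption 3 also holds, $v$ can be taken in $\mathcal E\triangleq\operatorname{span}(\mathcal Z-z^*)$.

*Proof:* The function $v\mapsto\mathbb E|\xi|$ is 1-Lipschitz for every $s$. As $s\downarrow0$, it converges at each unit $v$ to a positive limit, by Assumption 2(b). The convergence is therefore uniform, and for some $\sigma\in(0,1)$,

$$\mathbb E|\xi|\ge3\sigma\qquad\text{for all unit }v\text{ and all }s\le\sigma. \tag{18}$$

By Assumption 2(a) and concavity, after decreasing $\sigma$, one fixed pair $(s_0,v_0)$ with $s_0\le1$ has $\mathbb E[\xi]_+\ge\sigma$. Under Assumption 3, choose $v_0\in\mathcal E$. Let $K'=e^KD/\sigma$, and fix $C_*\ge(2K'/\sigma)^2$.

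*Case 1: $N\le C_*\log(1/\epsilon)$.* Use $(s_0,v_0)$ and $\beta=1$. For small $\epsilon$, $A\ge\max\{K,N/(2C_*)\}$.

*Case 2: $N>C_*\log(1/\epsilon)$.* By minimality of $N$, some $b$ with $\|b\|\le b_0$ has $q(b)>\epsilon e^{N\|b\|^2/2}$. For small $\epsilon$ we have $q(b)\le1/\epsilon$, so $\|b\|^2\le4/C_*$. Take $-\theta\in\partial q(b)$. By (4),

$$q(b)\le\|\theta\|\|b\|,\qquad d(z^*+\theta)-f^*\ge-\|\theta\|\|b\|.$$

Set $v=\theta/\|\theta\|$, $s=\sigma\|\theta\|/D$ and $\beta=K'\max\{\|b\|,N^{-1/2}\}$. Then $s\le\min\{\sigma,\|\theta\|\}$ and $\beta\le\sigma$. Concavity gives $\mathbb E\xi\ge-\|b\|\ge-\beta$, so (18) gives $\mathbb E[\xi]_+\ge\sigma$. Also $s\beta\ge e^Kq(b)$, and hence

$$A\ge K+N\|b\|^2/2\ge N\beta^2/(2K'^2).$$

Under Assumption 3, let $(x,y)$ attain $p(b)$, and put $z=z^*+\theta$. Since $d(z)=p(b)+z^\top b$, the point $y$ minimizes $f(y)-z^\top y$ over $\mathcal G$. Compactness and uniqueness of $x^*$ force $y\to x^*$ as $b\to0$. For $C_*$ large enough, every linear piece or constraint active at $y$ is therefore active at $x^*$. Hence $z\in\mathcal Z$ and $v\in\mathcal E$. ∎

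**Lemma 8.** Suppose $\mathbb E[\xi]_+\ge\sigma$ and $\mathbb E\xi\ge-\beta$, with $0<\beta\le1$. Let $\phi$ be a probability vector on $\{0,1,\ldots\}$, and let $M$ be a positive integer with $\sum_{t\ge M}\phi_t\le\sigma/16$. Then

$$\mathbb E\Big[\sum_t\phi_t\xi(t)\Big]_+\ge c\,\beta\,e^{-CM\beta^2},$$

where $c$ and $C$ depend only on $\sigma$.

*Proof:* See the Appendix. ∎

### B. Sharpening a window

Shifts of any window can be combined so that, on future slots, most of the weight falls in a much shorter interval.

**Lemma 9.** Let $w$ be a window of length $T$, and let $k\ge1$ be an integer. There are a probability vector $(\phi_t)_{t\ge0}$ and reals $(\psi_j)_{j>-T}$ such that, for all $t\ge0$ and $M\ge1$,

$$\phi_t=\sum_j\psi_jw_{t-j},\qquad \sum_j|\psi_j|\le e^{6k},\qquad \sum_{i\ge M}\phi_i\le\frac{64T}{k^2M}.$$

*Proof:* Use the Fejér kernel in polynomial form:

$$F(x)=\frac{4^{k-1}}{k^2}\prod_{i=1}^{k-1}\Big(x-\cos^2\frac{i\pi}k\Big),\qquad F(\cos^2\alpha)=\Big(\frac{\sin k\alpha}{k\sin\alpha}\Big)^2.$$

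Let $P(x)=xF(x)^2=\sum_{i=1}^{2k-1}P_ix^i$. Then $P(1)=1$, and on $[0,1)$,

$$0\le P(x)\le\min\Big\{1,\frac{x}{k^4(1-x)^2}\Big\}.$$

Set $\Sigma=\sum_{t\ge0}P(e^{-t/T})$ and $\phi_t=P(e^{-t/T})/\Sigma$.

Markov's inequality gives $|P'|\le8k^2$ on $[0,1]$. Thus $P(e^{-t/T})\ge1/2$ for $0\le t\le T/(16k^2)$, and $\Sigma\ge T/(32k^2)$. For $t\ge1$,

$$P(e^{-t/T})\le\frac1{4k^4\sinh^2(t/(2T))}\le\frac{T^2}{k^4t^2}.$$

Summing gives the tail bound.

Let $W_i=\sum_lw_le^{il/T}\ge1$ and $\psi_j=\Sigma^{-1}\sum_iP_ie^{-ij/T}/W_i$. For $t\ge0$,

$$\sum_{j>-T}e^{-ij/T}w_{t-j}=W_ie^{-it/T},$$

which gives the representation of $\phi$. Finally, $\sum_{j>-T}e^{-ij/T}\le Te^i$, and the product formula gives $\sum_i|P_i|e^i\le e(4+4e)^{2k-2}/k^4$. Therefore $\sum_j|\psi_j|\le32e\cdot222^{k-1}\le e^{6k}$. ∎

### C. Convergence time of any algorithm

**Theorem 3.** Suppose Assumption 2 holds and $\epsilon$ is small.

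(i) If (2) holds at even one position $\tau$, then $T\ge cN$. This remains true for non-causal decisions from $\operatorname{conv}\mathcal X_{\omega(t)}$.

(ii) If a causal algorithm satisfies (3) for all $\tau\ge T_0$, then $T\ge cN\Lambda^2$, however large $T_0$ is. Under Assumption 3, the same holds with (2) in place of (3).

*Proof:* Take $s,v,\beta,A$ from Lemma 7. The constant $K\ge12$ is fixed later, and the constants in (19)–(21) do not depend on it.

(i) Write $\bar x=\bar x_w(\tau)$, and let $\tilde y$ be its nearest point in $\mathcal G$. Moving from $\bar x$ toward $\hat x$ shows that $\|\bar x-\tilde y\|\le C\sum_j[g_j(\bar x)]_+$. So (2) implies

$$\mathbb E\|\bar x-\tilde y\|\le C\epsilon,\qquad \mathbb Ef(\tilde y)\le f^*+C\epsilon. \tag{19}$$

For every $z$,

$$\sum_kw_kd_{\omega(\tau+k)}(z)\le f(\tilde y)+z^\top(\bar x-\tilde y).$$

Take the maximum over $z\in\{z^*,z^*+sv\}$ and then the expectation. This gives $s\,\mathbb E[\bar\xi_w(\tau)]_+\le C\epsilon$. Lemma 8 with $M=T$ yields $e^{-CT\beta^2}\le Ce^{-A}$. For $K$ large enough, $T\beta^2\ge cA$, and Lemma 7 gives $T\ge cN$.

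(ii) Define $r(t)\ge0$ by (8), and let $\zeta(t)=v^\top h(t)$. The first step is to show, for all $t$ and all $\tau\ge T_0$, that

$$s\xi(t)\le r(t)+s\zeta(t),\qquad \mathbb E\bar r_w(\tau)\le C\epsilon,\qquad \mathbb E|\bar\zeta_w(\tau)|\le C\epsilon. \tag{20}$$

The first inequality follows from the definition of $d_\omega$. Under (3), the other two follow from (3) and (17).

Under (2) and Assumption 3, set $y(t)=x^*$, so that $\mathbb E\bar r_w(\tau)=z^{*\top}\mathbb E(\bar x-x^*)$. There is $\nu>0$ with $z^*\pm\nu v\in\mathcal Z$ for all unit $v\in\mathcal E$. Hence

$$f(\tilde y)-f^*\ge z^{*\top}(\tilde y-x^*)+\nu|v^\top(\tilde y-x^*)|.$$

Taking expectations and using (19) gives $\mathbb E\bar r_w(\tau)+\nu\,\mathbb E|\bar\zeta_w(\tau)|\le C\epsilon$. This proves (20).

Apply Lemma 9 with $k=\lfloor\log(\beta/\epsilon)/12\rfloor$. This is at least $1$, because $\log(\beta/\epsilon)\ge A\ge K$. For $\tau\ge T_0+T$, write

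$$Y_\tau\triangleq\sum_j\psi_j\bar\zeta_w(\tau+j)=B_\tau+\sum_{t\ge0}\phi_t\zeta(\tau+t),$$

where $B_\tau$ collects the terms from slots before $\tau$. By (20), $\mathbb E|Y_\tau|\le Ce^{6k}\epsilon$. With $S_\tau\triangleq\sum_{t\ge0}\phi_t\xi(\tau+t)$, inequality (20) also gives

$$s[S_\tau+B_\tau]_+\le\sum_{t\ge0}\phi_tr(\tau+t)+s|Y_\tau|.$$

By causality, $B_\tau$ is independent of $S_\tau$, which has the law of $S_0$. Jensen's inequality yields

$$s\,\mathbb E[S_0+\mathbb EB_\tau]_+\le\sum_{t\ge0}\phi_t\,\mathbb Er(\tau+t)+Cse^{6k}\epsilon.$$

Replace $\tau$ by $\tau+i$ and average over $i$ with weights $w_i$. By (20), the sum on the right becomes at most $C\epsilon$. By convexity, the left side is at least $s\,\mathbb E[S_0+\bar B]_+$, where

$$\bar B=\sum_iw_i\,\mathbb EY_{\tau+i}-\sum_{t\ge0}\phi_t\,\mathbb E\bar\zeta_w(\tau+t),\qquad |\bar B|\le Ce^{6k}\epsilon.$$

Now $\epsilon/s=\beta e^{-A}$, and $e^{6k}\epsilon\le\beta\sqrt{\epsilon/\beta}\le\beta e^{-A/2}$. Therefore

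$$\mathbb E[S_0]_+\le C\epsilon/s+Ce^{6k}\epsilon\le C\beta e^{-A/2}. \tag{21}$$

Lemma 8 applies with $M=\lceil1024T/(\sigma k^2)\rceil$. For $K$ large enough, it and (21) give $M\beta^2\ge cA$, so $M\ge cN$. Since $N\to\infty$, this implies $T\ge ck^2N$ for small $\epsilon$. Finally, $k\ge1$ and $\beta\ge N^{-1/2}$ give $k\ge c\Lambda$. ∎

This completes the proof of Theorem 1.

## VI. Examples

In the first two examples, one link is ON or OFF with probability $1/2$ each, and it must deliver rate $1/4$.

### A. Binary decisions

Let $\mathcal X_{\rm OFF}=\{0\}$, $\mathcal X_{\rm ON}=\{0,1\}$, $\mathcal Y=[0,1]$, $f(x)=x$ and $g(x)=1/4-x$. Then $z^*=0$, $\mathcal Z=(-\infty,1]$, and $q$ vanishes near zero, so $\gamma=1$. Since $d_{\rm OFF}(z)=(1-z)/4$ near zero, Assumptions 1–3 hold. Hence

$$T^*(\epsilon)=\Theta(\log^3(1/\epsilon)).$$

Uniform windows are exponentially slower here. Requirement (2) gives $\mathbb E|\bar x_w(\tau)-1/4|\le3\epsilon$, and some slot $\tau\ge T_0$ has $\mathbb P[x(\tau)=1]\ge1/4-\epsilon$. If $x(\tau)=1$ and slot $\tau+T$ is OFF, shifting a uniform window by one slot changes the average by $1/T$. Thus $(1/4-\epsilon)/(2T)\le6\epsilon$ for every causal algorithm.

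### B. Quadratic power cost

Let $x$ consist of power and rate, with $\mathcal X_{\rm OFF}=\{(0,0)\}$ and $\mathcal X_{\rm ON}=\{(\mu^2,\mu):0\le\mu\le1\}$. Before scaling, take $\mathcal Y=[0,1]^2$, $f(x)=x_1$ and $g(x)=1/4-x_2$. Then

$$x^*=(1/8,1/4),\qquad z^*=(1,-1),\qquad \mathcal Z=\{1\}\times(-\infty,0].$$

Near zero, $q(b)=2b_2^2$, so $\gamma=2$ and $N=\Theta(1/\epsilon)$. The directional derivative of $d_{\rm OFF}$ is $-[v_1]_+-v_2/4$, and that of $d_{\rm ON}$ exceeds it by $v_1/4+v_2/2$. They vanish together only at $v=0$, and the first is positive at $v=(0,-1)$. Assumptions 1–3 hold, so

$$T^*(\epsilon)=\Theta(\epsilon^{-1}\log^2(1/\epsilon)).$$

### C. Several multipliers

If $z^*+\theta$ also maximizes $d$ for some $\theta\ne0$, then (4) gives $q(b)\ge-\theta^\top b$. Testing (5) at $b=-3\epsilon\theta/\|\theta\|^2$ gives $N=\Omega(\epsilon^{-2})$. Under Assumption 2, it follows that $T^*(\epsilon)=\Theta(\epsilon^{-2})$, so no choice of weights improves the general rate.

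## VII. Conclusion

Choosing the algorithm and the averaging weights together gives convergence time $O(N\Lambda^2)$ under Assumption 1. For locally-polyhedral problems, this is polylogarithmic in $1/\epsilon$. The order is exact for the auxiliary formulation under Assumption 2, and for the original formulation under Assumptions 2 and 3. When only Assumptions 1 and 2 hold, the original formulation is determined here to within the factor $\Lambda^2$.

## Appendix

*Proof of Lemma 1:* Let $\|b\|\le b_0$. Always $q(b)\le D\|b\|$. By concavity, the growth condition extends to $\|z-z^*\|\le D$ with a smaller constant. Equality in (4) then gives

$$q(b)\le\max_{0\le s\le D}\,(s\|b\|-cs^\gamma).$$

If $\gamma=1$, then $q$ is bounded and vanishes near zero, so $N=O(\log(1/\epsilon))$. If $\gamma>1$, then $q(b)\le C\|b\|^\alpha$ with $\alpha=\gamma/(\gamma-1)$. For any fixed $\alpha>0$,

$$\|b\|^\alpha\le CN^{-\alpha/2}e^{N\|b\|^2},$$

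so $N=O(\epsilon^{-2/\alpha})$. The case $\alpha=1$ gives the general bound.

Now fix $C\ge1$. If $\|b\|\le b_0/C$, convexity gives

$$q(b)\le q(Cb)/C\le(\epsilon/C)\,e^{C^2N(\epsilon)\|b\|^2}.$$

Otherwise, use (5) and $C\le\exp(C^2\log C\,\|b\|^2/b_0^2)$. Hence $N(\epsilon/C)\le C^2N(\epsilon)+C^2\log C/b_0^2$. ∎

*Proof of Lemma 8:* Increase $M$, if needed, to $\lceil32/(\sigma\beta)^2\rceil$. This changes only $c$. Let $\mu=\sum_{t\ge M}\phi_t$, and let $X$ be the uniform mean of $\xi(0),\ldots,\xi(M-1)$. Average over cyclic shifts of these $M$ variables, and replace the remaining variables by their means. Jensen's inequality gives

$$\mathbb E\Big[\sum_t\phi_t\xi(t)\Big]_+\ge\mathbb E[(1-\mu)X-\mu\beta]_+\ge\frac{\sigma\beta}{16}\,\mathbb P[X\ge\sigma\beta/4].$$

The event $\{\xi\ge\sigma/2\}$ has probability at least $\sigma/2$. Define a new law for each variable: with probability $\alpha=\min\{1,4\beta/\sigma\}$, draw it conditioned on this event, and otherwise draw it as before. The new mean is at least

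$$\alpha\sigma/2-(1-\alpha)\beta\ge\sigma\beta/2.$$

By Chebyshev's inequality, $X\ge\sigma\beta/4$ has probability at least $1/2$ under the new product law. The likelihood ratio of one variable has second moment at most $1+2\alpha^2/\sigma\le1+32\beta^2/\sigma^3$. The Cauchy–Schwarz inequality gives

$$\mathbb P[X\ge\sigma\beta/4]\ge\tfrac14\,e^{-32M\beta^2/\sigma^3},$$

which proves the lemma. ∎
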